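# A Short Proof that Combinatorial Coalition Formation Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

When unit prices fall with the quantity ordered, buyers gain by pooling their purchases. The Combinatorial Coalition Formation (CCF) problem asks for the grouping of buyers with the largest total surplus. Dávila-Gálvez, Labbé, Marianov, Ordóñez and Semet showed that its decision version is NP-complete even if every bundle is a single product. We prove this theorem in a few lines, by bounding the surplus of one buyer instead of estimating the value of a coalition case by case. The hard instances use only the prices 0 and 1, and all products share one price function with a single discount. We also give a short verification of the same authors' algorithms for feasible Benders subproblems, after correcting a sign.

*Keywords:* Coalition formation, group buying, NP-completeness, exact cover

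## 1. Introduction

Online platforms allow customers who each need one unit of a product to place a joint order and obtain a wholesale price. When several products are available, the customers' interests conflict. Each has her own preferences, but a discount is granted only if enough of them make the same choice. A coordinator must therefore decide who buys what, so that the total of the reservation prices exceeds the total bill by as much as possible.

Dávila-Gálvez et al. [5] solve this problem by mixed-integer programming. Their Theorem 1 justifies that approach: the decision problem is NP-complete, even when all bundles are singletons. We give a simpler proof of this result.

### 1.1. Related work

The CCF problem was introduced in [10]. In [11], it is studied with heterogeneous buyers and shown to be NP-hard for general bundles. The market of Lu and Boutilier [12], in which vendors of a single type of good post volume discounts, corresponds to singleton bundles. It is extended to bundle discounts in [3]. The proof in [5] starts from Set Packing. It assigns fractional prices that depend on the size of each set, and then examines four cases for each coalition.

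Related hardness results concern one purchaser who must obtain a list of goods from several suppliers. Fixed delivery costs are treated in [1], and concave discounts are shown to encode Set Cover in [7, Lemma 3.1]. Threshold discounts are the closest to our work. Goossens et al. [8] reduce three-dimensional matching to a procurement problem in which the discount starts at the third unit. Bulteau et al. [2, proof of Proposition 4] encode Exact Cover by 3-Sets with shops whose lowest average price is reached only when their entire stock is bought. The idea of forcing an exact cover by demanding the best price on every unit comes from these works and is not ours. (Our description of the reduction in [8] is from memory, as is our recollection that [12] derives hardness from Knapsack. No proof below depends on either.)

### 1.2. Our contribution

In the procurement models above, every good must be bought, and the sets are encoded in what each supplier stocks or charges for each good. In CCF, a buyer may stay out or join any coalition, and all members of a coalition face the same price. We show that these differences cost nothing in the proof. With prices in {0, 1}, the single inequality "no buyer gains more than 1" excludes unserved buyers, misplaced buyers and undersized coalitions at once. The resulting proof is the simplest we know for this theorem. Its only external ingredient is the NP-completeness of Exact Cover by 3-Sets.

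For completeness, we also prove the other theorem of [5], on feasible Benders subproblems. It needs a sign correction, and the argument there is classical.

### 1.3. Outline of paper

Section 2 defines the problem, proves the main theorem and compares the proof with earlier reductions. Section 3 treats the Benders subproblem. Section 4 concludes.

## 2. Problem definition and complexity

### 2.1. Problem description

Let $\mathcal J$ be a set of buyers, $\mathcal K$ a set of products, and $b_1,\dots,b_m\subseteq\mathcal K$ non-empty bundles. Buyer $j$ has reservation price $r_{i,j}$ for bundle $b_i$. If $n$ units of product $k$ are bought, each costs $p_k(n)$, where $p_k$ is non-increasing. All prices are rational, and the values $p_k(1),\dots,p_k(|\mathcal J|)$ are part of the input.

A *coalition structure* $C=(C_1,\dots,C_m)$ consists of pairwise disjoint, possibly empty, subsets of $\mathcal J$. The members of $C_i$ buy $b_i$, and buyers in no coalition buy nothing. Let $n_k$ be the number of buyers whose bundle contains $k$. The *surplus* of buyer $j$ is

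$$
u_j=\begin{cases} r_{i,j}-\sum_{k\in b_i}p_k(n_k) & \text{if } j\in C_i,\\[2pt] 0 & \text{if } j \text{ is in no coalition.}\end{cases}
$$

The *value* of the structure is

$$
v(C)=\sum_{j\in\mathcal J}u_j. \tag{1}
$$

This is the objective of model (NLP) in [5]. The formula displayed in their decision problem instead charges the total cost of a product once for each bundle containing it. The two expressions coincide when the bundles are distinct singletons, and both are computable in polynomial time, so Theorem 1 below holds for either.

#### 2.1.1. Example

Consider six buyers and three products, each sold on its own. A unit costs 1 if at most two units of that product are ordered, and 0 otherwise. Table 1 gives the reservation prices.

| Buyer | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Product 1 | 1 | 1 | 1 | 0 | 0 | 0 |
| Product 2 | 0 | 0 | 1 | 1 | 1 | 0 |
| Product 3 | 0 | 0 | 0 | 1 | 1 | 1 |

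*Table 1: Reservation prices.*

The coalitions $C_1=\{1,2,3\}$ and $C_3=\{4,5,6\}$ give every buyer a surplus of 1, for a value of 6. The coalitions $C_1=\{1,2\}$ and $C_2=\{3,4,5\}$ have value 3, since buyers 1 and 2 miss the discount and buyer 6 is left out. Adding buyer 6 to $C_1$ triggers the discount, but she does not want that product, so the value is only 5.

#### 2.1.2. Computational complexity of CCF

The decision problem CCF is the following.

- *Instance:* Buyers, products, bundles and prices as above, and an integer $M$.
- *Question:* Is there a coalition structure $C$ with $v(C)\ge M$?

We reduce from Exact Cover by 3-Sets (X3C), which is NP-complete ([9]; [6, problem SP2]).

- *Instance:* A finite set $X$ and three-element subsets $S_1,\dots,S_m$ of $X$.
- *Question:* Do some of these subsets form a partition of $X$?

**Theorem 1.** *The decision problem CCF is NP-complete. It remains so if all bundles are singletons, all reservation prices are 0 or 1, and every product has the price function*

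$$
p(n)=\begin{cases}1 & \text{if } n\le 2,\\ 0 & \text{if } n\ge 3.\end{cases}
$$

*Proof.* A coalition structure is a certificate whose value (1) is computable in polynomial time, so CCF is in NP.

Given an instance of X3C, take $X$ as the set of buyers. For each $S_i$, offer one product $i$, as the bundle $\{i\}$, with price function $p$. Set $r_{i,j}=1$ if $j\in S_i$ and $r_{i,j}=0$ otherwise, and let $M=|X|$. This takes polynomial time.

Every buyer $j$ has $u_j\le1$, with equality exactly when she belongs to a coalition $C_i$ with $j\in S_i$ and $|C_i|\ge3$. Hence $v(C)\ge|X|$ if and only if the coalitions cover $X$ and every non-empty $C_i$ satisfies $C_i\subseteq S_i$ and $|C_i|\ge 3$, that is, $C_i=S_i$. Since coalitions are disjoint by definition, such a structure exists if and only if some of the sets $S_i$ partition $X$. □

The zero price is only a normalization.

**Corollary 1.** *Maximizing $v(C)$ is strongly NP-hard, even with singleton bundles and one common price function for which unit prices are positive and the total cost $n\,p(n)$ is strictly increasing.*

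*Proof.* In the instances above, add 3 to every reservation price and every unit price. No surplus changes. All prices are now 3 or 4, and the total costs of $1,2,3,4,\dots$ units are $4,8,9,12,\dots$. The maximum of $v(C)$ equals $|X|$ if and only if an exact cover exists. □

### 2.2. Comparison with earlier reductions

In [5], a member of $S_i$ has reservation price $(|S_i|+2)/|S_i|$. The unit price is prohibitively large below $|S_i|$ units and equals $(|S_i|+1)/|S_i|$ from then on. The value of $C_i$ is estimated separately when $C_i$ is larger than $S_i$, smaller than $S_i$, of the same size but different, and equal to $S_i$. That reduction preserves the optimal value of Set Packing, which is more than NP-completeness requires. By asking only whether every buyer can reach her maximum surplus, we avoid the fractions, the large price and the case analysis.

One could also adapt the Set Cover argument of [7] by taking $p(n)=1/n$, so that each product in use costs 1 in total. Since CCF does not oblige the coordinator to serve everyone, a structure of high value need not then be a cover. One must add a repair step, or choose large reservation prices and show that they suffice. In Theorem 1 no such step is needed, because the structures of value at least $M$ are precisely the exact covers.

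## 3. Solution of the Benders subproblem

The decomposition in [5] has one subproblem per product, and we omit the product index. The data are prices $d_1>\dots>d_L$, thresholds $0=a_0\le a_1\le\dots\le a_L$, and a possibly fractional master solution, which gives weights $s_l\ge0$ and a demand $Y$. Write $\underline z_l=a_{l-1}s_l$ and $\overline z_l=a_ls_l$. Constraints (6d) and (6e) of their master problem ensure that

$$
\sum_l \underline z_l\le Y\le\sum_l\overline z_l. \tag{2}
$$

The subproblem and its dual are

$$
\min\Big\{\sum_l d_lz_l \;:\; \sum_l z_l=Y,\ \ \underline z_l\le z_l\le\overline z_l,\ \ z_l\ge 0\Big\}, \tag{3}
$$

$$
\max\Big\{\alpha Y+\sum_l\beta_l\overline z_l+\sum_l\gamma_l\underline z_l \;:\; \alpha+\beta_l+\gamma_l\le d_l,\ \ \beta_l\le0\le\gamma_l\Big\}. \tag{4}
$$

**Algorithm 1.** Start from $z=\underline z$. For $l=L,L-1,\dots,1$, increase $z_l$ by $\min\{Y-\sum_h z_h,\ \overline z_l-\underline z_l\}$. If now $\sum_h z_h=Y$, set $l^*=l$ and stop.

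**Algorithm 2.** Set $\alpha=d_{l^*}$, and for every $l$ set $\beta_l=\min\{0,d_l-\alpha\}$ and $\gamma_l=\max\{0,d_l-\alpha\}$.

These are the algorithms of [5], with two clarifications. In their Algorithm 1, lines 4 and 5 must use the same increment. Their Algorithm 2 prints $\gamma_l=d_{l^*}-d_l$ for $l<l^*$, which is negative and so infeasible for (4); we use the opposite sign. The proof below is the standard one for Dantzig's continuous knapsack problem [4].

**Theorem 2.** *If (2) holds, then Algorithms 1 and 2, as stated here, return feasible and optimal solutions of (3) and (4), respectively.*

*Proof.* Algorithm 1 maintains $\underline z\le z\le\overline z$ and $\sum_l z_l\le Y$. A step that does not stop the algorithm raises $z_l$ to $\overline z_l$, so by (2) some step stops it. The output is therefore feasible, with $z_l=\overline z_l$ for $l>l^*$ and $z_l=\underline z_l$ for $l<l^*$.

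The output of Algorithm 2 has the required signs and satisfies $\alpha+\beta_l+\gamma_l=d_l$, so it is feasible. Moreover, $\beta_l\neq0$ only for $l>l^*$, and $\gamma_l\ne0$ only for $l<l^*$. Thus

$$
\sum_l d_lz_l=\alpha Y+\sum_l\beta_lz_l+\sum_l\gamma_lz_l=\alpha Y+\sum_l\beta_l\overline z_l+\sum_l\gamma_l\underline z_l .
$$

The two objective values agree, so both solutions are optimal by weak duality. □

## 4. Conclusions

Exact Cover by 3-Sets can be read directly as a group-buying question: can every buyer obtain a product she wants at the discounted price? This observation proves the NP-completeness theorem of [5] in full. It also shows that the difficulty does not come from bundling, large numbers or differing price schedules. Heterogeneous preferences and one common discount, starting at the third unit, are enough.
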